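# Distributed Event-Triggered Consensus under LQ Performance Constraints: A Guarantee for Every Disturbance and Bounds on Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers discrete-time linear agents on a connected undirected graph whose LQ cost must stay within a factor $\rho=1+\epsilon$ of a consensus-achieving baseline with all-time communication. Nishida and Okano met this requirement for disturbance-free agents over the infinite horizon, without bounding the number of transmissions. Keeping their predictor, controller and messages, we give a local triggering test that enforces it for every initial state, disturbance sequence and horizon. Combined with planned transmissions, the test yields two communication bounds for $0<\epsilon\le1$. Without disturbances, agents with spectral radius at most one transmit $O(\min\{T,\log(2T/\epsilon)\})$ times in $T$ steps. On a two-integrator example this order is optimal, whereas the earlier design transmits every second step. For sampled-data agents with period $h$ under nondegenerate white noise, the long-run transmission rate is $O(\min\{1,h/\epsilon\})$. For Gaussian noise and small $\epsilon$, the earlier design needs a rate $\Omega(\min\{1,h/\epsilon^2\})$, and our order is optimal among causal schedulers on complete graphs with the LQ-optimal gain.

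## I. Introduction

Event-triggered communication lets networked agents reach consensus without exchanging their states at every step [2]. Its effect on a quadratic cost has been analyzed for integrator networks [3], [4] and for single control loops [5]. For general linear agents, Nishida and Okano [1] proved that a local threshold rule can keep the LQ cost within any factor $\rho>1$ of the cost under all-time communication. To our knowledge, this is the strongest available result on that problem.

Two questions remain. First, the theorem of [1] excludes disturbances. Decentralized triggers with $\mathcal L_p$-gain guarantees allow them [6], but compare the cost with the size of the disturbance rather than with the baseline cost. Anytime-competitive learning does compare with a baseline along each trajectory [7], but has a single decision maker. Second, [1] supports the reduction of communication by simulation only, so it is unknown how many transmissions a given $\rho$ requires.

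In this paper, we address both questions by changing only the transmission instants. Let $\epsilon=\rho-1$. The results compare as follows, where the middle column refers to all parameters certified by [1, Theorem 1].

| | Design of [1] | Proposed design |
|---|---|---|
| Cost ratio at most $\rho$ | No disturbance, infinite horizon | All disturbances and horizons (Theorem 1) |
| Transmissions per agent in $T$ steps (no disturbance, spectral radius $\le1$, $\epsilon\le1$) | $\lceil T/2\rceil$ on an example (Theorem 4) | $O(\log(2T/\epsilon))$ (Theorem 2) |
| Long-run rate (Gaussian white noise, sampling period $h$, small $\epsilon$) | $\Omega(\min\{1,h/\epsilon^2\})$ (Theorem 5) | $O(\min\{1,h/\epsilon\})$ (Theorem 3) |

Theorems 4 and 5 also give instances on which even a centralized scheduler cannot improve the two orders.

Several ingredients have precedents. Accumulated slack is used in dynamic, integral-based and performance-barrier triggering [8]–[10] and in [7]. Filters inside a triggering condition appear in [11]. Balancing decay during communication against growth during silence is familiar from control under denial of service [12]. The inverse relation between mean-square error and sampling rate goes back to [13]. The main new step is a cost identity that lets each agent record the first-order effect of its error on the input cost *with its sign*, so that errors may cancel over time.

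Section II states the problem, and Section III recalls the result of [1]. Section IV presents the triggering rule, Section V its design, and Section VI the lower bounds. Section VII concludes. All proofs are in the Appendix.

*Notation.* We write $|v|$ for the Euclidean norm, $|v|_X^2=v^\top Xv$, $\|X\|$ for the spectral norm, and $\operatorname{sr}(X)$ for the spectral radius. For a signal, $\|v\|_{X,T}^2=\sum_{k=0}^{T-1}|v[k]|_X^2$, and $X=I$ is omitted. Dropping an agent index means stacking over agents. The constant $C>0$ may change from line to line.

## II. Problem Formulation

Consider $N\ge2$ agents
$$x_i[k+1]=Ax_i[k]+Bu_i[k]+w_i[k],\tag{1}$$
with states $x_i\in\mathbb R^n$, inputs $u_i\in\mathbb R^m$ and disturbances $w_i$. The graph is connected and undirected, with weights $a_{ij}$, Laplacian $L$ and largest degree $\Delta=\max_iL_{ii}$.

The communication model is that of [1]. At time $k$, agent $i$ measures $x_i[k]$ and decides whether to transmit. All agents transmit at $k=0$. Agent $i$ and its neighbors keep the copies
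$$(\hat x_i[k],\hat u_i[k])=\begin{cases}(x_i[k],\,u_i[k])&\text{if $i$ transmits},\\(A\hat x_i[k-1]+B\hat u_i[k-1],\ \hat u_i[k-1])&\text{if $i$ is silent},\end{cases}\tag{2}$$
and the controller is
$$u_i=-cF\hat\zeta_i,\qquad \hat\zeta_i=\sum_ja_{ij}(\hat x_i-\hat x_j),\qquad c>0.\tag{3}$$

**Assumption 1.** The matrix $A_\lambda=A-c\lambda BF$ is Schur stable for every nonzero eigenvalue $\lambda$ of $L$.

This assumption is in force throughout. It says that the baseline reaches consensus, and it holds for the gains used in [1].

For $Q\succ0$, the cost over $T$ steps is
$$J^T=\|x\|_{L\otimes Q,T}^2+\|u\|_T^2.$$
An input weight $R\succ0$ is covered by replacing $(u_i,B,F)$ with $(R^{1/2}u_i,BR^{-1/2},R^{1/2}F)$. Let $J^T_{\rm etc}$ be the cost of (1)–(3). Let $J^T_{\rm all}$ be the cost for the same $x[0]$ and $w$ when every agent always transmits. Given $\rho=1+\epsilon>1$, we require
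$$J^T_{\rm etc}\le\rho J^T_{\rm all}\qquad\text{for all }x[0],\ w\text{ and }T\le\infty.\tag{4}$$
Subject to (4), we want to keep small the number $M_i(T)$ of transmissions of agent $i$ at times $k<T$. We write $M(T)=\sum_iM_i(T)$.

**Remark 1.** The requirement in [1] is the case $w=0$, $T=\infty$ of (4).

## III. All-Time Communication and the Existing Guarantee

Define
$$K=cL\otimes F,\qquad A_c=I\otimes A-cL\otimes BF,\qquad S=L\otimes Q+K^\top K.$$
The baseline state obeys $x^\circ[k+1]=A_cx^\circ[k]+w[k]$, and $J^T_{\rm all}=\|x^\circ\|_{S,T}^2$.

Let $e_i=\hat x_i-x_i$ and $r_i=u_i-\hat u_i$. Both vanish when agent $i$ transmits. When it is silent, $e_i$ equals the a priori error $\bar e_i[k]=A\hat x_i[k-1]+B\hat u_i[k-1]-x_i[k]$. With $d=x-x^\circ$, we have
$$\bar e_i[k+1]=Ae_i[k]-Br_i[k]-w_i[k],\tag{5}$$
$$d[k+1]=A_cd[k]-(I\otimes B)Ke[k],\qquad d[0]=0.\tag{6}$$

In [1], agent $i$ transmits at $k\ge1$ exactly when
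$$|\bar e_i[k]|_{\Omega_i}^2>\sigma_0\hat\phi_i[k-1],\qquad \hat\phi_i=\tfrac12\sum_ja_{ij}|\hat x_i-\hat x_j|_Q^2+|u_i|^2,\tag{7}$$
where $\Omega_i\succ0$ and $\sigma_0>0$. Put $\hat\Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_N)$. Let $\alpha_S$ and $\alpha_{S_u}$ be the least numbers with $S\preceq\alpha_S\hat\Omega$ and $K^\top K\preceq\alpha_{S_u}\hat\Omega$. Theorem 1 of [1] gives $J^\infty_{\rm etc}\le\rho J^\infty_{\rm all}$ for $w=0$ if, for some $\eta_0,\delta_0>0$,
$$\beta:=\frac{\sigma_0(1+\eta_0)}{1-\sigma_0(1+\eta_0^{-1})\alpha_S}>0,\qquad \big(1+\delta_0+(1+\delta_0^{-1})\alpha_{S_u}\beta\big)\gamma_0\le\rho.$$
Here $\gamma_0>1$ is a constant defined in [1] whose value we do not need. We call such parameters *certified*. Minimizing over $\delta_0$ gives $(1+\sqrt{\alpha_{S_u}\beta})^2\le\rho$, so certified parameters satisfy
$$\alpha_{S_u}\sigma_0\le\alpha_{S_u}\beta\le\epsilon^2/4.\tag{8}$$
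Thus (7) only tolerates errors $Ke$ of relative size $O(\epsilon)$. The rule below tolerates noise-driven errors of relative size of order $\sqrt\epsilon$.

## IV. Distributed Event-Triggered Consensus under Arbitrary Disturbances

We first introduce the local signals
$$f_i=cFe_i,\qquad \bar f_i=cF\bar e_i,\qquad \psi_i=\sum_ja_{ij}(\hat u_i-\hat u_j),$$
and, for a parameter $\mu\in(0,1]$, the filter
$$\xi_i[k+1]=(1-\mu)\xi_i[k]+\mu f_i[k],\qquad\xi_i[0]=0.\tag{9}$$
Agent $i$ updates three scalars recursively:
$$\begin{aligned}
H_i[k]&=\frac12\sum_{s<k}|u_i[s]|^2+\frac1{8\Delta^2}\max_{s<k}|\psi_i[s]|^2,\\
D_i[k]&=\sum_{s<k}\big(|r_i[s]|^2-2\psi_i^\top[s]f_i[s]\big),\\
Z_i[k]&=\Big(\sum_{s<k}|\xi_i[s]|^2+\frac{|\xi_i[k]|^2}{\mu(2-\mu)}\Big)^{1/2}.
\end{aligned}$$
The nondecreasing quantity $H_i$ is a local share of the cost incurred so far. The signed sum $D_i$ accounts for the direct effect of the errors on the input cost, and $Z_i$ accounts for their effect on the state.

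For $\sigma,\nu>0$, the *test* of agent $i$ at time $k\ge1$ is
$$D_i[k]\le\sigma H_i[k]\qquad\text{and}\qquad Z_i[k]+|\bar f_i[k]|\le\nu\sqrt{H_i[k]}.\tag{10}$$
It uses only $x_i[k]$ and local data up to time $k-1$. A transmission schedule is *admissible* if an agent is silent only when its test holds.

**Triggering rule.** Fix offline an infinite set $\mathcal P\ni0$ of *planned instants*. Agent $i$ transmits at time $k$ in the following cases, and is silent otherwise.

1. The instant $k$ is planned, or the agent is in a recovery phase.
2. Case 1 does not apply and (10) fails. We call this an *alarm*. If it is the agent's $\ell$th alarm, it starts a *recovery phase* that lasts until the first planned instant not earlier than $k+\ell$.

This rule is admissible for every $\mathcal P$. To analyze it, let $S_\lambda=\lambda Q+c^2\lambda^2F^\top F$ and
$$\gamma=\max_{\lambda\ne0}\ \max_{s\in\mathbb C,\,|s|=1}\frac{\lambda\,|s-1+\mu|}{\mu}\,\big\|S_\lambda^{1/2}(sI-A_\lambda)^{-1}B\big\|,$$
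where $\lambda$ ranges over the eigenvalues of $L$. The guarantee rests on two lemmas, in which $T$ is finite.

**Lemma 1.** For every schedule,
$$J^T_{\rm etc}=\|x\|_{S,T}^2+\sum_iD_i[T]-\|r+Ke\|_T^2.\tag{11}$$
For an admissible schedule, $J^T_{\rm etc}\le\|x\|_{S,T}^2+(\sigma+12\Delta\nu)J^T_{\rm etc}$.

**Lemma 2.** For an admissible schedule, $\|d\|_{S,T}\le\gamma\nu\sqrt{J^T_{\rm etc}}$.

**Theorem 1.** Let $\rho>1$, and suppose that
$$\sigma+(12\Delta+2\gamma)\nu+\gamma^2\nu^2\le1-1/\rho.\tag{12}$$
Then every admissible schedule satisfies (4). If $w$ is square summable, then also $x_i[k]-x_j[k]\to0$ for all $i,j$.

**Remark 2.** Periodic transmission alone does not give (4) in general. Take $w[0]=-A_cx[0]$ and $w[k]=0$ afterwards, so that $J^\infty_{\rm all}=|x[0]|_S^2$. If all agents are silent at $k=1$, then $J^\infty_{\rm etc}\ge J^\infty_{\rm all}+|KA_cx[0]|^2$.

## V. Parameter Design

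From now on, let $0<\epsilon\le1$ and set
$$\sigma=\frac{\epsilon}{2\rho},\qquad \nu=\frac{\sigma}{12\Delta+3\gamma}.\tag{13}$$
Since $\gamma\nu\le1$, condition (12) holds. Hence (4) is guaranteed for any $\mathcal P$ and any disturbance. The disturbance models below serve only to count transmissions.

### A. Disturbance-Free Agents

Fix $\mu$, put $\bar a=\max\{1,\operatorname{sr}(A)\}$, and choose $\alpha$ with $\max_{\lambda\neq0}\operatorname{sr}(A_\lambda)<\alpha<1$. Constants in this subsection depend on the system data, $\mu$ and $\alpha$, but not on $\epsilon$, $T$ or $x[0]$. Starting at $k=0$, let $\mathcal P$ alternate *bursts* of $b_j$ planned instants with *pauses* of $q_j\ge1$ unplanned instants, $j=1,2,\dots$

**Lemma 3.** There is $\kappa_0>0$ such that, if $w=0$ and
$$b_j\ge nN,\qquad \theta_j:=q_j^{2n+1}\,\bar a^{\,q_j}\alpha^{b_j}\le2^{-j}\kappa_0\epsilon\qquad\text{for all }j,\tag{14}$$
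then no alarm occurs for any $x[0]$.

**Theorem 2.** Let $w=0$, and let $b_j$ be the least integer satisfying (14). For every $x[0]$ and $i$, the following hold.

(i) If $\operatorname{sr}(A)\le1$ and $q_j=\lceil2/\epsilon\rceil^{2^{j-1}}$, then $M_i(T)\le C\log(2T/\epsilon)$ for all $T\ge1$.

(ii) If $\operatorname{sr}(A)>1$ and $q_j=j^2$, then $M_i(T)/T\to\log\bar a/\log(\bar a/\alpha)$, which does not depend on $\rho$.

### B. Sampled-Data Agents under White Noise

**Assumption 2.** For some $h\in(0,1]$ and $C_*\ge1$,
$$\|A-I\|\le C_*h,\quad\|B\|\le C_*h,\quad C_*^{-1}\le\|F\|\le C_*,\quad\|A_\lambda^k\|\le C_*e^{-kh/C_*}$$
for all $k\ge0$ and all nonzero eigenvalues $\lambda$ of $L$. The state $x[0]$ is deterministic. The vectors $w[k]$ are i.i.d. with mean zero and covariance $\Sigma$, where $C_*^{-1}hI\preceq\Sigma\preceq C_*hI$.

For example, sample a continuous-time pair $(\mathsf A,\mathsf B)$ driven by nondegenerate Wiener noise with period $h$. If $F\to\mathsf F\ne0$ as $h\to0$ and the matrices $\mathsf A-c\lambda\mathsf B\mathsf F$ are Hurwitz, then one $C_*$ serves for all small $h$. Under Assumption 2, constants depend only on $C_*,L,c,Q,n,m$. In particular, they do not depend on $h$ or $\epsilon$.

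**Theorem 3.** Under Assumption 2, there is $\kappa>0$ with the following property. Let $\mu=h$, and let $\mathcal P$ consist of the multiples of $p=\max\{1,\lfloor\kappa\epsilon/h\rfloor\}$. Then, almost surely, only finitely many alarms occur and
$$\lim_{T\to\infty}\frac{M_i(T)}T=\frac1p\le\min\Big\{1,\frac{2h}{\kappa\epsilon}\Big\}.$$

**Remark 3.** The agents need not know which case applies. Agent $i$ can compute $w_i[k-1]$ at time $k$. With $\mu=h$, it may follow the first plan until it sees a nonzero disturbance, and the second plan afterwards. This rule is admissible. It satisfies Theorem 2 if $w=0$, and Theorem 3 if the noise has a density, since all agents then switch at $k=1$.

## VI. Examples and Lower Bounds

The lower bounds concern schedules for the architecture (1)–(3).

### A. Two Integrators

Let
$$N=2,\quad a_{12}=1,\quad A=B=1,\quad Q=\tfrac85,\quad c=\tfrac12,\quad F=\tfrac45.\tag{15}$$
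This is the Riccati design of [1] with local weight $Q_\ell=16/5$.

**Theorem 4.** Consider (15) with $w=0$, $x_1[0]\ne x_2[0]$ and $0<\epsilon\le1$.

(i) Every schedule with $J^\infty_{\rm etc}\le\rho J^\infty_{\rm all}$, even one chosen with full knowledge of $x[0]$, satisfies
$$M(T)\ge\min\Big\{\frac T4,\ \frac14\log_5\frac{2T}{5\epsilon}\Big\}\qquad\text{for all }T\ge1.$$

(ii) Rule (7) with any certified parameters has $M_i(T)=\lceil T/2\rceil$.

### B. Gaussian Noise

A schedule is *causal* if the decisions at time $k$ depend only on $x[0],w[0],\dots,w[k-1]$ and an independent random seed. This includes centralized schedulers. Let $\mathcal R=\liminf_{T}\mathbb E M(T)/T$.

**Lemma 4.** Let Assumption 2 hold with Gaussian noise. There is $\bar\delta>0$ such that, for $0<\delta\le\bar\delta$, every causal schedule with $\limsup_T\mathbb E\|Ke\|_T^2/T\le\delta$ has $\mathcal R\ge C^{-1}\min\{1,h/\delta\}$.

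**Theorem 5.** Let Assumption 2 hold with Gaussian noise. There is $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.

(i) Rule (7) with any certified parameters has $\mathcal R\ge C^{-1}\min\{1,h/\epsilon^2\}$.

(ii) Suppose that the graph is complete with unit weights, $c=1/N$, and $F=(I+B^\top PB)^{-1}B^\top PA$, where $P\succ0$ solves $P=NQ+A^\top PA-A^\top PBF$. Then every causal schedule with $\limsup_T\mathbb EJ^T_{\rm etc}/\mathbb EJ^T_{\rm all}\le\rho$ has $\mathcal R\ge C^{-1}\min\{1,h/\epsilon\}$.

Part (ii) applies, uniformly in $h\in(0,1]$, to $A=1$, $B=h$, $Q=1/N$ and $\Sigma=hI$, for which $F=(\sqrt{h^2+4}-h)/2$.

### C. Discussion

Theorems 4(i) and 5(ii) show that the orders in Theorems 2(i) and 3 are optimal in the worst case, taking into account the trivial bound $M_i(T)\le T$. On these instances, deciding locally and enforcing (4) for every disturbance cost only a constant factor in communication. The gap to the design of [1] is unbounded. For instance, with Gaussian noise, $\epsilon=\sqrt h$ and $h\to0$, its rate stays bounded away from zero on every graph, while ours is $O(\sqrt h)$.

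The communication results compare orders of growth. The constants depend on the graph and are not optimized, and Theorem 3 does not bound the length of the transient. Rule (7) may therefore transmit less over a short horizon. We also claim no optimality for Theorem 2(ii). When $w=0$, transmitting at even times gives $e=0$ by (5), so that bound is informative only if $\bar a\alpha<1$.

## VII. Conclusion

We gave a local triggering test that keeps the LQ cost within any factor $\rho>1$ of the baseline for all disturbances and horizons. With suitable planned instants, it attains the worst-case optimal order of communication for disturbance-free agents with spectral radius at most one, and for sampled-data agents under white noise with $\rho$ near one. Sharp constants, finite-time bounds under noise, and directed graphs remain open.

## Appendix

### A. Proofs of Lemmas 1 and 2 and Theorem 1

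Write $J=J^T_{\rm etc}$.

*Proof of Lemma 1.* We have $Kx=-u-Ke$, $Ke=(L\otimes I)f$ and $u=\hat u+r$. Since $L$ is symmetric, $\hat u^\top Ke=\psi^\top f$. Therefore
$$|Kx|^2=|u|^2+2\psi^\top f-|r|^2+|r+Ke|^2.$$
Adding $|x|^2_{L\otimes Q}$ and summing over $k<T$ gives (11).

Let $U_i=\max_{k<T}|u_i[k]|$ and $\Phi_i=\max_{k<T}|f_i[k]|$. Let $\bar L$ have entries $|L_{ij}|$, so that $\|\bar L\|\le2\Delta$. Each $\hat u_i[k]$ is a present or past value of $u_i$. Hence, for $k<T$,
$$|r_i[k]|\le2U_i,\qquad|\psi_i[k]|\le(\bar LU)_i,\qquad|(Ke)_i[k]|\le(\bar L\Phi)_i.$$
Since $|U|^2\le\|u\|_T^2\le J$, it follows that
$$\sum_iH_i[T]\le J.\tag{16}$$
Admissibility gives $\Phi_i\le\nu\sqrt{H_i[T]}$, and so $|\Phi|\le\nu\sqrt J$.

If agent $i$ is never silent before $T$, then $D_i[T]=0$. Otherwise, let $k_i<T$ be its last silent instant. The later increments of $D_i$ vanish, and $D_i[k_i]\le\sigma H_i[T]$. Evaluating the signals in the bracket at $k_i$, we obtain
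$$\begin{aligned}D_i[T]-\|r_i+(Ke)_i\|_T^2&\le D_i[k_i]+\big[|r_i|^2-2\psi_i^\top f_i-|r_i+(Ke)_i|^2\big]\\&\le\sigma H_i[T]+2(\bar LU)_i\Phi_i+4U_i(\bar L\Phi)_i.\end{aligned}$$
The final bound holds in both cases. Its sum over $i$ is at most $\sigma J+6U^\top\bar L\Phi\le(\sigma+12\Delta\nu)J$. ∎

*Proof of Lemma 2.* The number $Z_i[k]$ is the $\ell_2$ norm of the entire response of (9) to the input $f_i[0],\dots,f_i[k-1],0,0,\dots$ The filter has $\ell_2$ gain one, so
$$Z_i[k+1]\le Z_i[k]+|f_i[k]|.\tag{17}$$
Applying (10) at the last silent instant, if there is one, gives $Z_i[T]\le\nu\sqrt{H_i[T]}$.

The input term of (6) is $-(L\otimes B)f$. Replace $f[k]$ by zero for $k\ge T$, which does not change $\|d\|_{S,T}$. In an orthonormal eigenbasis of $L$, the zero mode of $d$ vanishes. In mode $\lambda\ne0$, the weight is $S_\lambda$ and the transfer function from $f$ to $d$ is $-\lambda(sI-A_\lambda)^{-1}B$. The transfer function from $f$ to $\xi$ is $\mu/(s-1+\mu)$ in every mode. Parseval's identity and (16) give
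$$\|d\|_{S,T}^2\le\gamma^2\sum_iZ_i[T]^2\le\gamma^2\nu^2J.\qquad∎$$

*Proof of Theorem 1.* Let $T$ be finite. We may assume $J>J^T_{\rm all}$. By Lemma 2,
$$\|x\|_{S,T}^2\le\Big(\sqrt{J^T_{\rm all}}+\gamma\nu\sqrt J\Big)^2\le J^T_{\rm all}+(2\gamma\nu+\gamma^2\nu^2)J.$$
Lemma 1 and (12) then give $J\le J^T_{\rm all}+(1-1/\rho)J$, which is (4). The case $T=\infty$ follows by taking limits.

If $w$ is square summable, then $J^\infty_{\rm all}<\infty$ by Assumption 1. Hence $|x[k]|_{L\otimes Q}\to0$, and connectivity gives consensus. ∎

### B. Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* Suppose that an earliest alarm in the network is raised by agent $i$ at time $k^*$, and put $H=H_i[k^*]$. Consider a pause $j$ that begins no later than $k^*$. Let $t$ be the last instant of the preceding burst. Primes denote the signals that would result if this burst continued forever.

The signal $(u_i',\psi_i')$ is a linear output of the baseline disagreement dynamics, which have dimension $n(N-1)$. By the Cayley–Hamilton theorem, it satisfies a fixed scalar recursion of that order whose characteristic roots have modulus less than $\alpha$. Its first $n(N-1)$ values occur within the actual burst, so they are bounded by $C\sqrt H$. Thus
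$$|u_i'[t+s]|+|\psi_i'[t+s]|\le C\eta\quad(s\ge0),\qquad\eta:=\alpha^{b_j}\sqrt H.$$

Nobody transmits in the pause before $k^*$. There, $\hat u_i$ and $\psi_i$ keep their values from time $t$, and $\hat\zeta_i$ follows $\hat\zeta_i[k+1]=A\hat\zeta_i[k]+B\psi_i[t]$. The primed signal follows $\hat\zeta_i'[k+1]=A\hat\zeta_i'[k]+B\psi_i'[k]$ from the same value at $t$. For $0\le s\le q_j$ with $t+s<k^*$, subtraction gives
$$u_i[t+s]=u_i'[t+s]-cF\sum_{l<s}A^{s-1-l}B\big(\psi_i[t]-\psi_i'[t+l]\big).$$
Since $\|A^l\|\le C(1+l)^{n-1}\bar a^{\,l}$, we get $|r_i[t+s]|\le Cq_j^n\bar a^{\,s}\eta$. By (5),
$$|\bar f_i[t+s]|\le Cq_j^{2n}\bar a^{\,s}\eta\qquad(1\le s\le q_j,\ t+s\le k^*).$$
Over these ranges, $\sum|r_i|$, $\sum|\bar f_i|$ and $\max|\psi_i|$ are therefore at most $C\theta_j\sqrt H$.

During bursts, $r_i=f_i=0$. Summing over pauses and using (17),
$$D_i[k^*]\le CH\sum_j\theta_j^2,\qquad Z_i[k^*]+|\bar f_i[k^*]|\le C\sqrt H\sum_j\theta_j.$$
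Here $\sum_j\theta_j\le\kappa_0\epsilon$, while $\sigma,\nu\ge\epsilon/C$ by (13). For small $\kappa_0$, the test holds at $k^*$, a contradiction. ∎

*Proof of Theorem 2.* By Lemma 3, transmissions occur only in bursts.

(i) Since $q_j\ge\max\{2^j,1/\epsilon\}$, we have $b_j\le C\log q_j$. Also $\log q_{j+1}=2\log q_j$. If burst $j$ is the last to begin before $T$, then $M_i(T)\le C\log q_j$. For $j=1$, this is $C\log\lceil2/\epsilon\rceil$. For $j\ge2$, we have $q_j=q_{j-1}^2\le T^2$.

(ii) Here $b_j/q_j\to\log\bar a/\log(1/\alpha)$. The $j$th burst and pause have length $O(j^2)$, while the elapsed time has order $j^3$. Thus $M_i(T)/T$ has the same limit as $b_j/(b_j+q_j)$. ∎

### C. Proof of Theorem 3

*Step 0: Bounds uniform in $h$.* Assumption 2 gives $\|A_\lambda-I\|\le Ch$ and $\sum_k\|A_\lambda^k\|\le C/h$. By (6), every schedule satisfies
$$\|d\|_T\le C\|Ke\|_T.\tag{18}$$
For $|s|=1$, the matrix
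$$(s-1+h)(sI-A_\lambda)^{-1}=I+\big(A_\lambda-(1-h)I\big)(sI-A_\lambda)^{-1}$$
has norm at most $C$. With $\mu=h$, this gives $\gamma\le C$, and hence $\sigma,\nu\ge\epsilon/C$.

Let $\Pi=(I-\mathbf 1\mathbf 1^\top/N)\otimes I_n$, $z=\Pi x$ and $z^\circ=\Pi x^\circ$. Then $z-z^\circ=d$. The process $z^\circ$ is a stable autoregression. By the ergodic theorem, the time average of $z^\circ z^{\circ\top}$ converges almost surely and in mean to $X=\sum_kA_c^k\Pi\Sigma\Pi(A_c^\top)^k$. Moreover,
$$C^{-1}\Pi\preceq X\preceq C\Pi.\tag{19}$$
The upper bound follows from the decay of $A_\lambda^k$. The lower bound follows from $|(A_c^\top)^kv|\ge\max\{0,1-Ch\}^k|v|$ and $\Sigma\succeq C_*^{-1}hI$.

The theorem is trivial for $p=1$. Assume $p\ge2$, so that $\tau:=ph\le\kappa\epsilon$, and take $\kappa$ small. Write $\langle v\rangle=\limsup_TT^{-1/2}\|v\|_T$. All limits below hold almost surely, for fixed $h$ and $p$.

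*Step 1: Errors within a block.* Block $j$ consists of the instants $t_j\le k<t_{j+1}$, where $t_j=jp$. On this block, define
$$W[k]=\sum_{l=t_j}^{k-1}w[l],\qquad\omega_j=\max_k|W[k]|,\qquad\Theta_j=\tau|z[t_j]|+\omega_j.$$
The $\omega_j$ are i.i.d., and $\mathbb E\omega_j^2\le C\tau$ by Doob's inequality. In particular, $\omega_j=o(\sqrt j)$.

Let $Y$ be the maximum of $|z[k]-z[t_j]|+|e[k]|$ over the block. All agents transmit at $t_j$, and $u=-K(z+e)$. Hence $|u[k]-u[t_j]|$, $|r[k]|$ and $|\psi[k]-\psi[t_j]|$ are at most $CY$. Summing the increments of $z$ gives
$$|z[k]-z[t_j]|\le C\tau(|z[t_j]|+Y)+\omega_j.$$
For $k>t_j$, let $t'\ge t_j$ be the last transmission of agent $i$ before $k$. Summing the increments in (5) gives
$$\big|\bar e_i[k]+W_i[k]-W_i[t']\big|\le C\tau Y.\tag{20}$$
Thus $Y\le C\Theta_j+C\tau Y$, so $Y\le C\Theta_j$. It also follows that $|\bar f_i[k]|\le C\Theta_j$ for $k\ne t_j$.

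Regard $\Theta$ and $\omega$ as signals that are constant on blocks. We have $\Theta_j\le\tau|z[k]|+C\tau\Theta_j+\omega_j$, and (18) gives $\|z\|_T\le\|z^\circ\|_T+C\|\Theta\|_T$. Therefore $\|\Theta\|_T\le2\tau\|z^\circ\|_T+2\|\omega\|_T$. By (19) and the law of large numbers,
$$\langle\Theta\rangle\le C\sqrt\tau,\qquad\langle z\rangle\le C,\qquad\limsup_{l}\frac1l\sum_{j<l}|z[t_j]|^2\le C.\tag{21}$$

Fix an agent $i$, and let $K_i$ be the $i$th block row of $K$. Since $K_i\Pi=K_i$, its baseline input $u_i^\circ$ has mean square $\operatorname{tr}(K_iXK_i^\top)\ge C^{-1}$. Also $\langle u_i-u_i^\circ\rangle=\langle K_i(d+e)\rangle\le C\sqrt\tau$. Hence
$$\liminf_kH_i[k]/k\ge C^{-1}.\tag{22}$$

*Step 2: The leading part of the error.* Put $\chi_j=0$ if a recovery phase of agent $i$ that began before $t_j$ extends beyond $t_j$, and $\chi_j=1$ otherwise. Then $\chi_j$ is determined by the noise before $t_j$. On block $j$, define $g[k]=-\chi_jcFW_i[k]$.

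Recovery phases end at planned instants. Thus $f_i=g=0$ on the block if $\chi_j=0$. If $\chi_j=1$, then (20) applies with $t'=t_j$ until a possible alarm, and $f_i=0$ from the alarm to the end of the block. Consequently,
$$|f_i[k]-g[k]|\le C\tau\Theta_j+C\omega_j\,\mathbb 1\{\text{agent $i$ has an alarm in block }j\}.$$
The $\ell$th and $(\ell+1)$th alarms are at least $\ell$ steps apart, so the blocks with an alarm have density zero. For every integer $b$, the upper limit of the mean square of the last term is then at most $C\,\mathbb E[\omega_0^2\mathbb 1\{\omega_0>b\}]$. Letting $b\to\infty$, we obtain
$$\langle f_i-g\rangle\le C\tau^{3/2}.\tag{23}$$

We use the following form of the martingale strong law [14, §§12.13–12.14]. Let $V_j$ be a fixed linear function of the noise in block $j$. Let $v_j$ be square integrable and determined by the noise before $t_j$. Then
$$\sum_{j<l}v_j^\top V_j=o\Big(\sum_{j<l}|v_j|^2\Big)+O(1).\tag{24}$$
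The vectors $v_j$ used below are square integrable, because each is bounded by a deterministic multiple of $|x[0]|+\sum_{s<t_j}|w[s]|$.

*Step 3: The signed sum.* On block $j$, write
$$\psi_i^\top f_i=(\psi_i-\psi_i[t_j])^\top f_i+\psi_i^\top[t_j](f_i-g)+\psi_i^\top[t_j]g.$$
We have $|\psi_i[t_j]|\le C|z[t_j]|$. By (21), (23) and the Cauchy–Schwarz inequality, the time averages of the first two terms are asymptotically at most $C\tau$ in absolute value.

The sum of the third term over complete blocks has the form (24) with $v_j=\chi_j\psi_i[t_j]$, so it is $o(k)$ by (21). A final incomplete block contributes at most $Cp|z[t_j]|\omega_j=O(\sqrt j)\,o(\sqrt j)=o(k)$. Since $\langle r_i\rangle^2\le C\tau$,
$$\limsup_kD_i[k]/k\le C\tau.\tag{25}$$

*Step 4: The filtered error.* Let $\xi'$ be the response of (9) to $g$, and put $\vartheta=(1-h)^p$. Then
$$\xi'[t_{j+1}]=\vartheta\xi'[t_j]+\chi_jV_j,$$
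where $V_j$ is a fixed linear function of the noise in block $j$ with $|V_j|\le C\tau\omega_j$. Let $G_l=\sum_{j<l}|\xi'[t_j]|^2$. Squaring, summing and applying (24) with $v_j=\chi_j\xi'[t_j]$ gives
$$(1-\vartheta^2)G_l\le\sum_{j<l}|V_j|^2+o(G_l)+O(1).$$
For $\tau\le1/2$, we have $1-\vartheta^2\ge1-e^{-2\tau}\ge\tau$. Also $\mathbb E|V_j|^2\le C\tau^3$. Hence $\limsup_lG_l/l\le C\tau^2$. Within a block, $|\xi'[k]|\le|\xi'[t_j]|+C\tau\omega_j$, so $\langle\xi'\rangle\le C\tau$. In addition, $|\xi'[k]|\le\max_{s<k}|g[s]|=o(\sqrt k)$.

For an unplanned instant $k$ in block $j$, the unit gain of the filter and Step 1 give
$$Z_i[k]+|\bar f_i[k]|\le\|f_i-g\|_k+\|\xi'\|_k+h^{-1/2}|\xi'[k]|+C\tau\|z\|_k+C\omega_j.$$
Therefore
$$\limsup_{k\notin\mathcal P}\ (Z_i[k]+|\bar f_i[k]|)/\sqrt k\le C\tau.\tag{26}$$

Recall that $\tau\le\kappa\epsilon$ and $\sigma,\nu\ge\epsilon/C$. For small $\kappa$, the bounds (22), (25) and (26) show that (10) holds at all sufficiently late unplanned instants. There are thus finitely many alarms, each with a finite recovery phase. Afterwards the agent transmits exactly at the multiples of $p$. ∎

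### D. Proof of Theorem 4

By translation and scaling, assume $x[0]=(1,0)^\top$. Put $y=x_1-x_2$ and $\hat y=\hat x_1-\hat x_2$. Then $u_1=-u_2=-\frac25\hat y$ and $y[k+1]=y[k]-\frac45\hat y[k]$. The stage cost satisfies
$$\tfrac85y[k]^2+\tfrac8{25}\hat y[k]^2=2y[k]^2-2y[k+1]^2+\tfrac85(\hat y[k]-y[k])^2.$$
A finite cost forces $y[k]\to0$. Thus $J^\infty_{\rm all}=2$, and the performance constraint implies
$$\sum_k(\hat y[k]-y[k])^2\le\tfrac54\epsilon.\tag{27}$$

(i) Let $0=t_1<\dots<t_\ell<T$ be the instants at which some agent transmits, and put $t_{\ell+1}=T$. Then $\ell\le M(T)$. By induction on $j$,
$$\hat x_i[k],\,\hat u_i[k]\in5^{-(2j-1)}\mathbb Z,\qquad u_i[k],\,x_i[k],\,x_i[k+1]\in5^{-2j}\mathbb Z\qquad(t_j\le k<t_{j+1}).$$
Indeed, at $t_j$ the states and their copies lie in $5^{-(2j-2)}\mathbb Z$, so the held inputs lie in $5^{-(2j-1)}\mathbb Z$. Prediction only adds these held inputs, and (3) introduces one more factor $1/5$.

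Every input has an even numerator over a power of $5$. Hence $x_1$ and $\hat x_1$ always have odd numerators, while $x_2$ and $\hat x_2$ have even ones. In particular, $\hat y[k]\ne0$ for every schedule and every $k$.

On $[t_j,t_{j+1})$, the signal $\hat y$ is affine with slope $v=\hat u_1-\hat u_2$, and the increment of $\hat y-y$ is $v+\frac45\hat y[k]$. This affine function is not identically zero, because either $v\ne0$ or it equals $\frac45\hat y[t_j]$. On this interval, $\hat y-y$ therefore agrees with a nonconstant polynomial of degree at most two, and has at most two zeros.

It follows that $|\hat y[k]-y[k]|\ge5^{-2\ell}$ for at least $T-2\ell$ instants. By (27),
$$(T-2\ell)\,5^{-4\ell}\le\tfrac54\epsilon.$$
Hence either $\ell\ge T/4$ or $5^{4\ell}\ge2T/(5\epsilon)$.

(ii) The diagonal entries of $K^\top K$ equal $8/25$, so $\alpha_{S_u}\ge8/(25\Omega_i)$. Also $\hat\phi_i=\frac{24}{25}\hat y^2$. By (8), $\sigma_0\hat\phi_i/\Omega_i\le\frac34\epsilon^2\hat y^2$.

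Suppose that both agents transmit at $t$. Then $\bar e[t+1]=0$, so both are silent at $t+1$, and $\hat y[t+1]=\hat y[t]/5$. By (5),
$$|\bar e_i[t+2]|=|u_i[t+1]-u_i[t]|=\tfrac85|\hat y[t+1]|>0.$$
Since $(8/5)^2>\frac34\epsilon^2$, both agents transmit at $t+2$. Induction from $t=0$ completes the proof. ∎

### E. Proofs of Lemma 4 and Theorem 5

*Proof of Lemma 4.* Let $p\ge1$ be an integer such that $\|A^j-I\|\le1/2$ for all $j<p$. Choose a unit vector $v$ with $|K^\top v|=\|K\|\ge C^{-1}$. For a fixed $t$, let $\tilde e$ be the error that would result if nobody transmitted at $t+1,\dots,t+p$, and put
$$Y=\sum_{s=1}^pv^\top K\tilde e[t+s].$$
In this hypothetical evolution, all copies and inputs are determined at time $t$. By (5), $Y$ is Gaussian given the seed and $w[0],\dots,w[t-1]$. For $0\le l<p$, the coefficient of $w[t+l]$ in $Y$ is $-v^\top K\sum_{j<p-l}(I\otimes A^j)$, whose norm is at least $\|K\|(p-l)/2$. The conditional variance is thus at least $hp^3/C$. Bounding the Gaussian density gives a constant $\kappa_1>0$, independent of $p$ and of the conditional mean, such that
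$$\mathbb P(Y^2\le\kappa_1hp^3)\le1/4.$$

If the interval is actually silent and $Y^2>\kappa_1hp^3$, then $\sum_{s=1}^p|Ke[t+s]|^2\ge Y^2/p>\kappa_1hp^2$. By Markov's inequality,
$$\mathbb P(\text{the interval is silent})\le\frac14+\frac{\mathbb E\sum_{s=1}^p|Ke[t+s]|^2}{\kappa_1hp^2}.$$

Take $p=\lceil4\delta/(\kappa_1h)\rceil$. This choice is allowed for small $\bar\delta$, because $\|A^j-I\|\le e^{C_*jh}-1$ and $(p-1)h\le4\bar\delta/\kappa_1$. Averaged over $t=0,p,2p,\dots$, the probability of silence has upper limit at most $1/4+\delta/(\kappa_1hp)\le1/2$. Hence $\mathcal R\ge1/(2p)\ge C^{-1}\min\{1,h/\delta\}$. ∎

*Proof of Theorem 5.* By (19), $\mathbb EJ^T_{\rm all}/T\to\bar J:=\operatorname{tr}(SX)$, where $0<\bar J\le C$.

(i) Rule (7) enforces $|e_i[k]|^2_{\Omega_i}\le\sigma_0\hat\phi_i[k-1]$ for every disturbance. Also $e[0]=0$ and $\sum_i\hat\phi_i=|\hat x|_S^2$. As in [1, Lemma 2],
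$$\|e\|_{\hat\Omega,T}^2\le\sigma_0\|x+e\|_{S,T}^2\le\sigma_0(1+\eta_0)\|x\|_{S,T}^2+\sigma_0(1+\eta_0^{-1})\alpha_S\|e\|_{\hat\Omega,T}^2,$$
so $\|e\|^2_{\hat\Omega,T}\le\beta\|x\|_{S,T}^2$. By (8) and (18),
$$\|Ke\|_T\le\frac\epsilon2\|x\|_{S,T}\le\frac\epsilon2\Big(\sqrt{J^T_{\rm all}}+C\|Ke\|_T\Big).$$
For small $\epsilon_0$, this gives $\|Ke\|_T^2\le\epsilon^2J^T_{\rm all}$. Apply Lemma 4 with $\delta=\epsilon^2\bar J$.

(ii) On the complete graph, the stage cost is $\sum_i(|z_i|_{NQ}^2+|u_i|^2)$. Moreover, $z_i[k+1]=Az_i[k]+Bu_i[k]+(\Pi w[k])_i$ and $u_i+Fz_i=-(Ke)_i$. Put $V[k]=|z[k]|^2_{I\otimes P}$. By causality, $w[k]$ is independent of $(z[k],u[k])$. Completing the square with the Riccati equation gives
$$\mathbb EJ^T_{\rm etc}+\mathbb EV[T]=V[0]+T\,\mathbb E|\Pi w[0]|_{I\otimes P}^2+\mathbb E\|Ke\|^2_{I\otimes(I+B^\top PB),\,T}.$$
For the baseline, $e=0$ and $\mathbb EV[T]$ is bounded, so $\mathbb E|\Pi w[0]|^2_{I\otimes P}=\bar J$. For the given schedule, it follows that
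$$\mathbb E\|Ke\|_T^2\le\mathbb EJ^T_{\rm etc}-T\bar J+\mathbb EV[T].\tag{28}$$

For fixed $h$, $V[k]$ is at most a constant multiple of the stage cost, and $\mathbb EJ^T_{\rm etc}=O(T)$ by hypothesis. Hence each interval $[T,T+\sqrt T]$ contains an integer $T'$ with $\mathbb EV[T']=O(\sqrt T)$. Applying (28) at $T'$ and using $\|Ke\|_T\le\|Ke\|_{T'}$ yields
$$\limsup_T\mathbb E\|Ke\|_T^2/T\le\epsilon\bar J.$$
Apply Lemma 4 with $\delta=\epsilon\bar J$. ∎
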